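# What Stage-wise Audits Reveal about Fairness in Multi-Stage Recommendation Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendation systems filter candidates in stages, and Dong, Jin, Hu and Liu showed how to measure the Ranking-based Equal Opportunity (REO) penalty of each stage. We ask what these penalties imply about the whole system. Under an explicit smallness condition, we prove that with $K$ groups the worst end-to-end penalty is obtained by combining the stage penalties with the operation

$$a\oplus b=\frac{a+b+\frac{K-2}{\sqrt{K-1}}\,ab}{1+ab}.$$

The result applies to any number of stages whose combined value is at most half of the upper limit $\sqrt{K-1}$ of the penalty. It also applies, for every $K$, to up to six stages that meet the customary threshold $1/9$. Under the same condition and for $K\ge3$, we determine the entire set of end-to-end penalties compatible with the stage reports. The constant in the condition is asymptotically optimal. For two stages with fixed budgets $a,b$ and $K\to\infty$, the worst case jumps from one half of the upper limit to all of it at $ab=1$.

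## 1 Introduction

A large recommendation system is a chain of filters. A recall stage draws candidates from the item pool, one or more rankers shorten the list, and business rules settle the final feed. Each filter can favor some creators over others. Since different teams own different filters, a natural way to govern such a system is to give every stage a fairness budget and check that it is met.

We study this practice for *Ranking-based Equal Opportunity (REO)* [1]. The REO penalty is the coefficient of variation of the groups' true positive rates. Dong et al. [2] showed that measuring it requires probing unrecommended items, and they monitor it against the threshold $1/9$, which for two groups is the 80% rule. In an appendix, they propose inserting traffic from an intermediate stage into the feed, so that recall and ranking each receive a penalty of their own.

That proposal raises a question that they do not take up: **if every stage passes its audit, how unfair can the system be?** An auditor who has all the group-level rates can multiply them. But a budget constrains a single number per stage, and it is set before the rates are known. With two groups that number determines a ratio, and ratios multiply [3]. With more groups this argument deteriorates. For $K\ge82$, a stage can meet the threshold $1/9$ while the ratio between two of its rates is arbitrarily large.

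We show that the penalties obey an exact addition law as long as they satisfy an explicit smallness condition, stated in (3). The worst pipeline is one in which every stage favors the same single group. With 101 groups, three stages at 11.1% can produce an end-to-end penalty of about 79.6%, and no more. The difficulty is that the penalty is a ratio. Stages that disagree can lower the mean utility and thereby raise the penalty, and for large budgets this effect does win.

This paper draws on work on **fairness in pipelines** [3–7] and on **inequalities for the variance of a product** [8–11]. Appendix A compares the results.

We make three contributions. First, we prove the addition law under condition (3), and for $K\ge3$ we find the exact interval of end-to-end penalties that the stage reports leave possible. Second, we show that the constant in (3) is asymptotically optimal, and we locate a discontinuity in the worst case for two stages. Third, for every target up to $\frac12\sqrt{K-1}$, we characterize the stage budgets that guarantee it, including for systems with several recall channels.

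## 2 Ranking-based Equal Opportunity for Multi-Stage Recommendation Systems

Draw a user-item pair at random. Let $Y\in\{0,1\}$ be its **preference label** and $S\in\{s_1,\dots,s_K\}$ its **sensitive attribute**, where $K\ge2$. Let $1=R_0\ge R_1\ge\dots\ge R_T$ indicate whether the pair survives each of $T$ stages. The utility of group $k$ and its **stage utilities** are

$$U_k=\mathbb P(R_T=1\mid Y=1,S=s_k),\qquad V^t_k=\mathbb P(R_t=1\mid R_{t-1}=1,Y=1,S=s_k).$$

We assume that they are positive. Up to a factor that does not depend on $k$, the stage-wise diagnosis of [2] estimates $V^t_k$. The chain rule gives

$$U=V^1V^2\cdots V^T,$$

where products and quotients of vectors are taken entrywise.

For a positive vector $v\in\mathbb R^K$, write

$$\Delta(v)=\frac{\operatorname{std}(v)}{\operatorname{mean}(v)},\qquad \kappa=\sqrt{K-1},\qquad \gamma=\kappa-\frac1\kappa=\frac{K-2}{\sqrt{K-1}}.$$

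The variance is normalized by $1/K$, so $0\le\Delta(v)<\kappa$. The upper limit is approached when one group receives all the utility. The **end-to-end penalty** is $\Delta_{\rm REO}=\Delta(U)$, and the **penalty of stage $t$** is $\Delta(V^t)$.

Rescaling a vector does not change its penalty. Moreover, any vectors in $(0,1]^K$ arise from a pipeline whose stage $t$ keeps a pair from group $k$ with probability $V_k^t$. We may therefore treat $V^1,\dots,V^T$ as arbitrary positive vectors.

## 3 Composition of REO Penalties

### 3.1 The Addition Law

Stage penalties do not determine the end-to-end penalty, and their sum does not bound it.

**Example 3.1.** Consider two pipelines with ten groups and the following stage utilities, in percent.

| | Recall | Ranking | Stage penalties | $\Delta_{\rm REO}$ |
|---|---|---|---|---|
| Pipeline A | $(18,13,13,\dots,13)$ | $(13,18,13,\dots,13)$ | $1/9,\ 1/9$ | $1/7$ |
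| Pipeline B | $(18,13,13,\dots,13)$ | $(18,13,13,\dots,13)$ | $1/9,\ 1/9$ | $31/123>2/9$ |

To describe pipelines such as B, define for $-1/\kappa<a<\kappa$

$$\sigma(a)=\Big(1+\kappa a,\ 1-\frac a\kappa,\ \dots,\ 1-\frac a\kappa\Big),\qquad \rho(a)=\frac{1+\kappa a}{1-a/\kappa}.\tag{1}$$

The vector $\sigma(a)$ has mean $1$ and penalty $|a|$. It treats the first group $\rho(a)$ times as well as the others. The map $\rho$ is an increasing bijection onto $(0,\infty)$, with inverse $\rho^{-1}(r)=\kappa(r-1)/(r+K-1)$. The product $\sigma(a)\sigma(b)$ is proportional to $\sigma(a\oplus b)$, where

$$a\oplus b=\rho^{-1}\big(\rho(a)\rho(b)\big)=\frac{a+b+\gamma ab}{1+ab}.\tag{2}$$

This operation is commutative, associative and increasing in each argument.

Given $\delta_1,\dots,\delta_T\in[0,\kappa)$, put $A_t=\rho(\delta_t)-1=K\delta_t/(\kappa-\delta_t)$. Our smallness condition is

$$\Lambda:=\sum_tA_t+\sum_{s<t}A_sA_t\le K.\tag{3}$$

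**Theorem 3.2 (addition law).** *Suppose that $\Delta(V^t)\le\delta_t$ for all $t$, and that either (3) holds or $K=2$. Then*

$$\Delta(V^1\cdots V^T)\le\overline\Delta:=\delta_1\oplus\dots\oplus\delta_T.$$

*Equality holds for $V^t=\sigma(\delta_t)$.*

The proof is in Appendix C. Condition (3) holds in each of the following cases.

1. **The bound satisfies $\overline\Delta\le\kappa/2$.** Indeed, $\Lambda\le\prod_t(1+A_t)-1=\rho(\overline\Delta)-1$, and $\rho(\kappa/2)=K+1$.
2. **$K\ge3$, $T\le6$ and all $\delta_t\le1/9$.** Here $\Lambda/K\le 6/(9\kappa-1)+15K/(9\kappa-1)^2$. The right side decreases in $K$ and is below $0.84$ at $K=3$.
3. **The budgets are fixed, $\sum_{s<t}\delta_s\delta_t<1$, and $K$ is large.** Here $\Lambda/K\to\sum_{s<t}\delta_s\delta_t$.

### 3.2 Identifiability of REO from Stage-wise Reports

Stages can also offset one another. The next theorem gives everything that their penalties reveal about the end-to-end penalty.

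**Theorem 3.3 (identified set).** *Let $K\ge3$ and $T\ge2$, and let $\delta_1\ge\dots\ge\delta_T$ satisfy (3). Over all pipelines with $\Delta(V^t)=\delta_t$ for every $t$, the set of values of $\Delta_{\rm REO}$ is exactly $[\underline\Delta,\overline\Delta]$, where*

$$\underline\Delta=\begin{cases}\max\{0,\ \delta_1\oplus(-\delta_2)\oplus\dots\oplus(-\delta_T)\},&\delta_2<1/\kappa,\\ 0,&\delta_2\ge1/\kappa.\end{cases}$$

Ordering the penalties loses no generality, since the product of the stages is commutative. The proofs of this theorem and of the remaining results in this section are in Appendix D.

### 3.3 Breakdown of the Addition Law

Some restriction on the budgets is necessary. Let $W_K(a,b)$ be the supremum of $\Delta_{\rm REO}$ over two-stage pipelines whose stage penalties are at most $a$ and $b$.

**Theorem 3.4 (phase transition).** *Let $a,b\ge0$.*

*(a) If $a,b$ are fixed and $ab<1$, then $W_K(a,b)=a\oplus b$ for all large $K$, and $W_K(a,b)/\kappa\to ab/(1+ab)<1/2$.*

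*(b) If $ab\ge1$, then $W_K(a,b)=\kappa$ for every $K$.*

*(c) If $K\ge3$, $a<\kappa$ and $\rho(a)>1+\sqrt K$, then $W_K(a,a)>a\oplus a$.*

For two equal budgets, $\Lambda=\rho(a)^2-1$. Part (c) therefore shows that, for every $K\ge3$, the right side of (3) cannot be raised above $K+2\sqrt K$.

The pipelines in part (b) work differently from Pipeline B. Each stage treats a set of groups equally and almost excludes the rest, and the two sets have only one group in common.

### 3.4 Fairness Budgets and Fairness Monitoring

A production system often merges several recall channels. We model it as a finite directed acyclic graph whose source is the item pool and whose sink is the feed. After de-duplication, each pair follows a single route until it is dropped or delivered. For an edge $e$, let $V^e_k>0$ be the probability that a pair with $Y=1$ and $S=s_k$ uses $e$, given that it reaches the tail of $e$.

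**Corollary 3.5 (budget rule).** *Let $0\le\tau\le\kappa/2$ and $\delta_e\in[0,\kappa)$. The constraints $\Delta(V^e)\le\delta_e$ guarantee $\Delta_{\rm REO}\le\tau$ if and only if every path $P$ from source to sink satisfies*

$$\sum_{e\in P}\log\rho(\delta_e)\le\log\rho(\tau).$$

*The statement becomes false for large $K$ if $\kappa/2$ is replaced by $c\kappa$ for any fixed $c\in(1/2,1)$.*

Thus the quantity to divide among teams is $\log\rho(\tau)$, and checking a proposed division is a longest-path computation.

The law also applies between strategies. Let $r_k$ be the ratio, treatment to control, of the proportion of delivered pairs with $Y=1$ and $S=s_k$. This ratio is measurable without random traffic. When both strategies act on the same population of pairs, $U^{\rm treatment}$ is proportional to $rU^{\rm control}$. Hence

$$\Delta^{\rm treatment}_{\rm REO}\le\Delta^{\rm control}_{\rm REO}\oplus\Delta(r)$$

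whenever the right side is at most $\kappa/2$.

## 4 Numerical Results

The table evaluates our formulas and involves no data. The middle columns give the worst end-to-end penalty when every stage meets the threshold $1/9$. The last column gives the largest common budget with which three stages guarantee $\Delta_{\rm REO}\le1/9$. By Theorem 3.2 and Corollary 3.5, all entries are exact up to rounding.

| $K$ | Two stages | Three stages | Four stages | Safe budget for three stages |
|---|---|---|---|---|
| 2 | 0.220 | 0.323 | 0.419 | 0.0372 |
| 10 | 0.252 | 0.426 | 0.633 | 0.0340 |
| 101 | 0.340 | 0.796 | 1.64 | 0.0284 |
| 10,001 | 1.44 | 15.1 | 68.4 | 0.0130 |

Adding the stage penalties is conservative for two groups and unsafe in the other rows. With 10,001 groups, four passing stages can give a single group 68% of $\sum_kU_k$.

## 5 Conclusion

Under condition (3), stage-wise REO penalties bound the end-to-end penalty by an exact addition law, and for $K\ge3$ they confine it to an interval that we determined exactly. This gives a necessary and sufficient rule for dividing any target up to $\kappa/2$ among stages. For $K\ge3$, we have not determined the worst case outside (3), apart from the two-stage case $ab\ge1$. In particular, the largest valid right side of (3) lies between $K$ and $K+2\sqrt K$, and its exact value remains open.

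## References

[1] Z. Zhu, J. Wang, J. Caverlee. Measuring and mitigating item under-recommendation bias in personalized ranking systems. SIGIR, 2020.

[2] Y. Dong, K. Jin, X. Hu, Y. Liu. Measuring fairness in large-scale recommendation systems with missing labels. arXiv:2406.05247, 2024.

[3] A. Bower, S. N. Kitchen, L. Niss, M. J. Strauss, A. Vargas, S. Venkatasubramanian. Fair pipelines. arXiv:1707.00391, 2017.

[4] C. Dwork, C. Ilvento. Fairness under composition. arXiv:1806.06122, 2018.

[5] C. Dwork, C. Ilvento, M. Jagadeesan. Individual fairness in pipelines. arXiv:2004.05167, 2020.

[6] X. Wang, N. Thain, A. Sinha, F. Prost, E. H. Chi, J. Chen, A. Beutel. Practical compositional fairness: Understanding fairness in multi-component recommender systems. arXiv:1911.01916, 2019.

[7] V. Emelianov, G. Arvanitakis, N. Gast, K. Gummadi, P. Loiseau. The price of local fairness in multistage selection. arXiv:1906.06613, 2019.

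[8] L. A. Goodman. On the exact variance of products. *Journal of the American Statistical Association* 55, 1960.

[9] P. A. Samuelson. How deviant can you be? *Journal of the American Statistical Association* 63, 1968.

[10] M. A. Rieffel. Standard deviation is a strongly Leibniz seminorm. *New York Journal of Mathematics* 20, 2014.

[11] J. E. Wilkins. A note on skewness and kurtosis. *Annals of Mathematical Statistics* 15, 1944.

[12] C. Tsallis, S. V. F. Levy. Simple method to calculate percolation, Ising, and Potts clusters: Renormalization-group applications. *Physical Review Letters* 47, 1981.

## Appendix A Related Works

**Fairness in Pipelines.** The closest result is that of Bower et al. [3], who show that a ratio form of approximate equal opportunity multiplies across stages. For $K=2$, the number $\rho(\Delta(v))$ is the ratio of the larger entry of $v$ to the smaller, so that case of Theorem 3.2 is essentially theirs. For general $K$, a budget of $1/\kappa$ or more puts no bound on such ratios.

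Dwork and Ilvento [4] and Dwork et al. [5] show that fair components can form an unfair system. Wang et al. [6] study this failure for recommenders that combine the scores of several models. Emelianov et al. [7] bound the loss in precision from requiring fairness at every stage. We know of no earlier sharp composition bound for the REO penalty with more than two groups.

**Variance of a Product.** For independent factors with coefficients of variation $a$ and $b$, Goodman's formula [8] gives $1+\Delta^2=(1+a^2)(1+b^2)$. Stages that share a bias are not independent in this sense.

For arbitrary factors, one can use Samuelson's inequality [9],

$$|v_k-\operatorname{mean}(v)|\le\kappa\operatorname{std}(v),\tag{4}$$

together with the Leibniz inequality $\operatorname{std}(uv)\le\|u\|_\infty\operatorname{std}(v)+\|v\|_\infty\operatorname{std}(u)$ [10]. For $ab<1$, these give the bound $(a+b+2\kappa ab)/(1-ab)$. Its cross term is more than twice that of (2), and its denominator has the opposite sign.

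The coefficient $\gamma$ is Wilkins' bound on the skewness of $K$ numbers [11]. In the variables $a/\kappa$ and $b/\kappa$, formula (2) is the known rule for combining parallel bonds in the $K$-state Potts model [12]. That rule is an identity for the vectors (1). Our contribution is the inequality for arbitrary positive vectors, together with its range of validity.

## Appendix B Notation Table

| Notation | Meaning |
|---|---|
| $\kappa,\ \gamma$ | $\sqrt{K-1}$ and $\kappa-1/\kappa$ |
| $\sigma,\ \rho,\ \oplus$ | Defined in (1) and (2) |
| $A_t$ | $\rho(\delta_t)-1$ |
| $E$ | $\sum_tA_t$ |
| $\Lambda$ | $E+\sum_{s<t}A_sA_t$ |
| $C$ | $\prod_t(1+A_t)-1$, so that $E\le\Lambda\le C$ and $\overline\Delta=\kappa C/(K+C)$ |
| $x_+,\ x_-$ | $\max(x,0)$ and $\max(-x,0)$ |
| $\lVert\cdot\rVert$ | The Euclidean norm on $\mathbb R^K$ |

## Appendix C Proof of the Addition Law

Both $\Lambda$ and $\overline\Delta$ increase with each $\delta_t$, and constant vectors can be discarded. We may therefore assume $\Delta(V^t)=\delta_t>0$ for all $t$.

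Rescale $V^t$ so that its entries sum to $K+A_t$. It then has the same mean and variance as $(1+A_t,1,\dots,1)$. Consequently

$$V^t=\mathbf 1+A_tz^t,\qquad \sum_kz^t_k=1,\qquad\|z^t\|=1.$$

In particular $|z_k^t|\le1$. Define

$$Z=V^1\cdots V^T-\mathbf 1,\qquad N=\|Z\|,\qquad M=\sum_kZ_k,\qquad D=\sum_{s<t}A_sA_t\sum_k(z^s_kz^t_k)_-.$$

The quantity $D$ measures how much the stages disagree in sign. For the pipeline $V^t\propto\sigma(\delta_t)$, we have $D=0$ and $M=N=C$. The first lemma limits how far disagreement can push $M$ below $N$. The second shows that disagreement must push $N$ below $C$. Neither lemma uses (3).

**Lemma C.1.** $N-M\le(1-1/E)\,D$.

*Proof.* Put $\alpha_k=\sum_tA_t(z^t_k)_+$ and $\beta_k=\sum_tA_t(z^t_k)_-$. Then

$$\sum_k(\alpha_k-\beta_k)=E,\qquad\sum_k\alpha_k\beta_k=D,\qquad\|\alpha+\beta\|\le E.$$

Fix $k$. The factors $V^t_k\ge1$ have product at least $1+\alpha_k$. The other factors lie in $(0,1)$ and have product at least $(1-\beta_k)_+$. Hence

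$$Z_k\ge-\beta_k,\qquad F_k:=1+Z_k-(1+\alpha_k)(1-\beta_k)\ge0.\tag{5}$$

Since $Z_k=\alpha_k-\beta_k-\alpha_k\beta_k+F_k$, we obtain

$$M=E-D+\sum_kF_k,\qquad |Z_k|\le\sqrt{\alpha_k^2+\beta_k^2}+F_k.$$

Also $0\le\sum_k(\alpha_k^2+\beta_k^2)=\|\alpha+\beta\|^2-2D\le E^2-2D$. The triangle inequality and $\|F\|\le\sum_kF_k$ give

$$N\le\sqrt{E^2-2D}+\sum_kF_k\le E-\frac DE+\sum_kF_k.$$

Subtracting the expression for $M$ proves the lemma. ∎

**Lemma C.2.** *We have $N\le C$ and $D\le\Lambda\,\dfrac{C-N}{1+C}$.*

*Proof.* We use induction on $T$. For one stage, $D=0$ and $N=C$. Suppose the claim holds for $T$ stages, and append a normalized stage $\mathbf 1+Bz$. Primes denote the new quantities, so

$$C'=C+B(1+C),\qquad\Lambda'=\Lambda+B(1+E).$$

Let $G=\sum_k(Z_kz_k)_+$. By Cauchy–Schwarz, $G\le N$.

*Step 1: the increase in $D$.* We first show that

$$\prod_t(1+A_tx_t)-1\le\frac CE\sum_tA_tx_t\qquad\text{for }x\in[0,1]^T.\tag{6}$$

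Both sides are affine in each $x_t$, so it suffices to check the vertices. At a nonzero vertex, (6) says $C_J/E_J\le C/E$, where $C_J$ and $E_J$ are computed from a nonempty subset $J$ of the stages. Adding a stage $t$ to $J$ increases $C_J$ by $A_t(1+C_J)$ and $E_J$ by $A_t$. This cannot decrease the ratio if $1+C_J\ge C_J/E_J$, which holds because

$$\frac{C_J}{1+C_J}=1-\prod_{s\in J}\Big(1-\frac{A_s}{1+A_s}\Big)\le E_J.$$

This proves (6).

Now fix $k$ with $Z_kz_k>0$. Set $x_t=|z^t_k|$ if $z_k^tz_k>0$, and $x_t=0$ otherwise. If $z_k>0$, dropping the factors below $1$ gives $Z_k\le\prod_t(1+A_tx_t)-1$. If $z_k<0$, then (5) gives $|Z_k|\le\sum_tA_tx_t$. By (6) and $C\ge E$, both cases yield

$$(Z_kz_k)_+\le\frac CE\sum_tA_t(z^t_kz_k)_+.$$

This inequality is trivial for the other $k$. Sum it over $k$ and use $\sum_k(z_k^tz_k)_+\le1-\sum_k(z_k^tz_k)_-$, which follows from Cauchy–Schwarz. Since $D'-D=B\sum_tA_t\sum_k(z_k^tz_k)_-$, the result is

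$$D'-D\le\frac{BE}{C}\,(C-G).\tag{7}$$

*Step 2: the increase in $C-N$.* We have $Z'_k=(1+Z_k)(1+Bz_k)-1$, and both factors are positive. If $Z_kz_k<0$, then $Z'_k$ lies between $Z_k$ and $Bz_k$. Otherwise $|Z'_k|\le|Z_k|+B|z_k|+BZ_kz_k$. In both cases,

$$|Z_k'|\le\sqrt{Z_k^2+B^2z_k^2+2B(Z_kz_k)_+}+B(Z_kz_k)_+.$$

Taking norms and using $G\le N\le C$,

$$N'\le\sqrt{(N+B)^2-2B(N-G)}+BG\le N+B-\frac{B(N-G)}{C+B}+BG.$$

Since $C+B\le C'$, it follows that

$$C'-N'\ge(1+B)(C-N)+B(N-G)\,\frac{1+C'}{C'}\ge0.\tag{8}$$

*Step 3: comparison.* Multiply (8) by $\Lambda'/(1+C')$, and recall that $1+C'=(1+B)(1+C)$. This gives

$$\Lambda'\frac{C'-N'}{1+C'}\ge\Lambda\frac{C-N}{1+C}+B\,\frac{1+E}{1+C}\,(C-N)+B\,\frac{\Lambda'}{C'}\,(N-G).$$

Because $E\le C$ and $E\le\Lambda$,

$$\frac{1+E}{1+C}\ge\frac EC,\qquad\frac{\Lambda'}{C'}\ge\frac{E+B(1+E)}{C+B(1+C)}\ge\frac EC.$$

The induction hypothesis and (7) now give

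$$\Lambda'\frac{C'-N'}{1+C'}\ge D+\frac{BE}C(C-G)\ge D'.\qquad∎$$

*Proof of Theorem 3.2.* The equality case follows from (2). For $K=2$, we have $\rho(\Delta(v))=\max_kv_k/\min_kv_k$, which is submultiplicative. It remains to prove the bound under (3).

If $E\le1$, Lemma C.1 gives $N-M\le0$. If $E>1$, we combine the two lemmas and use $(1-1/E)\Lambda\le\Lambda-1\le K-1$. In both cases,

$$N-M\le(K-1)\frac{C-N}{1+C}.$$

Let $\mu=1+M/K$ be the mean of $V^1\cdots V^T$. Solving for $N$ and using $\overline\Delta=\kappa C/(K+C)$, we get

$$N\le\frac{(1+C)M+(K-1)C}{K+C}=\frac MK+\kappa\,\overline\Delta\,\mu.$$

Since $1+\kappa^2=K$, Cauchy–Schwarz gives $N^2\le K\big(M^2/K^2+\overline\Delta^2\mu^2\big)$. The variance of the product is $N^2/K-M^2/K^2$, which is therefore at most $\overline\Delta^2\mu^2$. ∎

## Appendix D Deferred Proofs

The lower endpoint in Theorem 3.3 rests on a bound for the penalty of a reciprocal.

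**Lemma D.1.** *If $v$ is positive and $\Delta(v)=b<1/\kappa$, then $\rho(\Delta(1/v))\le1/\rho(-b)$.*

*Proof.* We may assume that $v$ is not constant. Let $u$ be $1/v$ rescaled to have mean $1$, and let $c=\Delta(u)$. Put $H=1+\kappa c$ and $L=1-c/\kappa>0$. By (4), all entries of $u$ lie in $(0,H]$.

The function $(H-x)(x-L)^2/x$ is nonnegative on $(0,H]$ and vanishes at the entries of $\sigma(c)$. It equals $HL^2/x$ plus a quadratic polynomial. Since $u$ and $\sigma(c)$ have the same first two moments,

$$\operatorname{mean}(1/u)\ge\operatorname{mean}(1/\sigma(c)).$$

Next, $\operatorname{mean}(1/u)-1=-\operatorname{Cov}(u,1/u)\le c\operatorname{std}(1/u)$, with equality when $u$ takes only two values. Therefore

$$b=\Delta(1/u)\ge\frac1c\Big(1-\frac1{\operatorname{mean}(1/u)}\Big)\ge\frac1c\Big(1-\frac1{\operatorname{mean}(1/\sigma(c))}\Big)=\Delta(1/\sigma(c)).$$

The vector $1/\sigma(c)$ is proportional to $\sigma(-b')$, where $b'>0$ is defined by $\rho(-b')=1/\rho(c)$. We have shown $b\ge b'$, so $\rho(-b)\le1/\rho(c)$. ∎

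*Proof of Theorem 3.3.* The upper bound is Theorem 3.2. For the lower bound, we may assume $\delta_2<1/\kappa$. Since $\Lambda\le C$, Theorem 3.2 implies that all positive vectors $v^1,\dots,v^T$ satisfy

$$\prod_t\rho(\Delta(v^t))\ge\min\big\{\rho(\Delta(v^1\cdots v^T)),\ K+1\big\}.$$

Apply this to $U,1/V^2,\dots,1/V^T$, whose product is $V^1$. Condition (3) gives $\rho(\delta_1)\le K+1$. Together with Lemma D.1, this yields

$$\rho(\Delta(U))\ge\rho(\delta_1)\prod_{t\ge2}\rho(-\delta_t),$$

which is the lower bound.

We now realize an arbitrary $x\in[\underline\Delta,\overline\Delta]$. For positive vectors $V^2,\dots,V^T$ with the prescribed penalties, set

$$V^1=\sigma(x)/(V^2\cdots V^T).$$

Then $\Delta_{\rm REO}=x$, and we must arrange $\Delta(V^1)=\delta_1$.

Put $h_t=\log\rho(\delta_t)$. Put $g_t=-\log\rho(-\delta_t)$ if $\delta_t<1/\kappa$, and $g_t=\infty$ otherwise. The vector $(e^y,1,\dots,1)$ has penalty at most $\delta_1$ when $-g_1\le y\le h_1$, and at least $\delta_1$ when $y\ge h_1$. Start from $V^t=\sigma(\delta_t)$ for all $t\ge2$. Then $V^1$ is proportional to such a vector, with

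$$y=\log\rho(x)-\sum_{t\ge2}h_t\le h_1.$$

*Case 1: $\delta_2<1/\kappa$.* For $t=2,\dots,T$ in turn, replace $\sigma(\delta_t)$ by $\sigma(-\delta_t)$. Each replacement raises $y$ by $g_t+h_t\le g_1+h_1$. The final value of $y$ is at least $h_1$, because $x\ge\underline\Delta$. Hence one of these configurations has $y\in[-g_1,h_1]$ and so $\Delta(V^1)\le\delta_1$, while the last has $\Delta(V^1)\ge\delta_1$.

For $t\ge2$, the vectors with mean $1$ and standard deviation $\delta_t$ form a sphere of dimension $K-2\ge1$, or a point. They are all positive by (4). The product of these sets is connected, so the intermediate value theorem gives a configuration with $\Delta(V^1)=\delta_1$.

*Case 2: $\delta_2\ge1/\kappa$.* Here $g_1=\infty$, so the starting configuration has $\Delta(V^1)\le\delta_1$. We deform only $V^2$. Note that $2A_2\le\Lambda\le K$ implies $\delta_2<\kappa/2$.

For $c\in[-1/\kappa,\delta_2]$, give $V^2$ the first entry $1+\kappa c$. Let its other $K-1$ entries have mean $1-c/\kappa$ and coefficient of variation $b(c)$, where

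$$b(c)^2=K\,\frac{\delta_2^2-c^2}{(\kappa-c)^2}<\frac K3\le K-2.$$

The strict inequality follows from $(\kappa-c)^2-3(\kappa^2/4-c^2)=(\kappa/2-2c)^2\ge0$. The analogue of (1) for $K-1$ groups thus provides positive entries that depend continuously on $c$.

The resulting vector has mean $1$ and variance $c^2+b(c)^2(\kappa-c)^2/K=\delta_2^2$. At $c=\delta_2$, it equals $\sigma(\delta_2)$. As $c\downarrow-1/\kappa$, its first entry alone tends to zero, so $\Delta(V^1)\to\kappa>\delta_1$. The intermediate value theorem again applies. ∎

*Proof of Theorem 3.4.* (a) We have $\Lambda/K\to ab<1$, so Theorem 3.2 applies for large $K$. The limit follows from (2) and $\gamma/\kappa\to1$.

(b) The condition $ab\ge1$ is equivalent to $\frac1{1+a^2}+\frac1{1+b^2}\le1$. Hence $j=\lceil K/(1+a^2)\rceil$ and $j'=\lceil K/(1+b^2)\rceil$ satisfy $j+j'\le K+1$. Choose sets of $j$ and $j'$ groups with exactly one common member. Their indicator vectors have penalties $\sqrt{K/j-1}\le a$ and $\sqrt{K/j'-1}\le b$. Adding $\eta>0$ to every entry makes them positive without raising these penalties. As $\eta\to0$, their product tends to the indicator of one group, whose penalty is $\kappa$.

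(c) Let $n=K-1\ge2$, and choose $y\in\mathbb R^n$ with mean $0$ and variance $1$. For small $f\ge0$, consider

$$V^1=(r,\ \mathbf 1+\sqrt f\,y),\qquad V^2=(r,\ \mathbf 1-\sqrt f\,y).$$

Both vectors satisfy $1+\Delta^2=K\big(r^2+n(1+f)\big)/(r+n)^2$. Put $r_0=\rho(a)>1$. By the implicit function theorem, both penalties equal $a$ along a curve $r(f)$ with

$$r(0)=r_0,\qquad r'(0)=-\frac{r_0+n}{2(r_0-1)}.$$

The product has first entry $r^2$, and its other entries have mean $1-f$. Replacing those entries by their mean cannot raise the penalty, so $\rho(\Delta(V^1V^2))\ge r^2/(1-f)$. The logarithmic derivative of the right side at $f=0$ is

$$1-\frac{r_0+n}{r_0(r_0-1)}=\frac{(r_0-1)^2-K}{r_0(r_0-1)}>0.$$

For small $f>0$, we conclude that $\rho(\Delta(V^1V^2))>\rho(a)^2$. ∎

*Proof of Corollary 3.5.* The probability of reaching a vertex is the sum of the probabilities of using its incoming edges. Induction along the graph gives $U=\sum_P\prod_{e\in P}V^e$.

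Suppose every path satisfies the stated inequality. Then the $\oplus$-sum along each path is at most $\tau\le\kappa/2$, so by Theorem 3.2 each summand has penalty at most $\tau$. Standard deviation is subadditive and the mean is additive, so $\Delta(U)\le\tau$.

Conversely, suppose a path $P$ violates the inequality. Put $V^e=\lambda\sigma(\delta_e)$ on $P$ and $V^e=\eta\mathbf 1$ elsewhere, with $\lambda,\eta>0$ small enough that the outgoing probabilities at each vertex sum to at most $1$. As $\eta\to0$ with $\lambda$ fixed, the penalty $\Delta(U)$ tends to $\bigoplus_{e\in P}\delta_e>\tau$.

Finally, take two stages in series with budgets $1$ and $1$, and let $\tau=c\kappa$ with $1/2<c<1$. For large $K$, we have $1\oplus1=1+\gamma/2\le\tau$, so the path condition holds. But $W_K(1,1)=\kappa>\tau$ by Theorem 3.4(b). ∎

## Appendix E Discussion on Weighted Fairness Metrics

A platform may weight its groups, for example by their numbers of creators. Let $\pi$ be a positive probability vector on at least two groups, and let $\Delta_\pi$ be the coefficient of variation under $\pi$.

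**Corollary E.1.** *Replace $K$ by $1/\min_k\pi_k$ in the definitions of $\kappa$, $\gamma$, $\rho$, $\oplus$ and $A_t$, and in (3). If $\Delta_\pi(V^t)\le\delta_t<\kappa$ for all $t$ and (3) holds, then $\Delta_\pi(V^1\cdots V^T)\le\delta_1\oplus\dots\oplus\delta_T$. The bound is attained.*

*Proof.* Label the groups so that $\pi_1$ is smallest. In Appendix C, give index $k$ the weight $\pi_k/\pi_1\ge1$ in every sum and norm. The total weight is $1/\pi_1$, and the first group has weight $1$, so the normalization and the vectors (1) keep their properties. Beyond this, the proof uses only the triangle inequality, Cauchy–Schwarz, and $\|x\|_\infty\le\|x\|_2\le\|x\|_1$. The last two inequalities hold because every weight is at least $1$. ∎

This version also has a meaning outside recommendation. If $\pi$ is a prior and $v$ is a likelihood, then $\Delta_\pi(v)^2$ is the $\chi^2$-divergence of the posterior from the prior. Under (3), Corollary E.1 gives the exact limit on how far several conditionally independent observations can move a prior, given a bound on how far each moves it alone.
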